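\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[font={small,it}]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\wstar}{w^{\ast}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\vspace{-1.5cm}\bf Optimal Online Inverse Optimization from a Nonnegative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

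\begin{document}
\maketitle

\begin{abstract}
In online inverse linear optimization, a learner tries to match an expert's decisions while seeing
only the decisions, never the linear objective on $\R^{d}$ behind them. Gupta et al.\ proved that
the optimal regret $O(\sqrt d)$ can be reached deterministically in polynomial time. We give a
simpler proof, with the same operation counts and a smaller constant. The learner queries the
minimizer of a convex function built from squared hinges, and the regret bound is the statement that
this function is nonnegative at the hidden objective. A hinge is discarded only where it vanishes,
so the accounting for revoked updates in earlier proofs is not needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A junior buyer is trained by shadowing a senior one. For each order there are several offers, which
differ in price, quality and delivery time. The junior names an offer and then learns which one the
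senior took. How the senior trades one attribute against another is never explained. Still, the
junior would like the total value lost by the suggestions, as the senior would judge it, to stay
bounded however many orders arrive. If offers are vectors in the Euclidean unit ball
$\Ball\subseteq\R^{d}$ and the senior's taste is linear, we get the following problem.

\smallskip
\noindent\textit{Online inverse linear optimization.} A vector $\wstar\in\Ball$ is unknown to the
learner. In round $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt
\item an adaptive adversary presents a nonempty compact set $X_t\subseteq\Ball$;
\item the learner names some $\hat x_t\in X_t$;
\item the learner is shown a maximizer $x_t$ of $\ip{\wstar}{\cdot}$ over $X_t$.
\end{enumerate}
The regret is $R_T:=\sum_{t\le T}\ip{\wstar}{x_t-\hat x_t}$. The learner is \emph{proper} if
$\hat x_t$ maximizes a nonzero linear objective chosen before $X_t$ is seen. For $T\ge d$, regret
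$\Omega(\sqrt d)$ is unavoidable \cite{SakaueONS,SakaueMMW}. Our subject is the proof of the matching
upper bound.

\paragraph{History.} B\"armann, Pokutta and Schneider \cite{Barmann} posed the problem and proved
regret $O(\sqrt T)$. Bounds logarithmic in $T$ followed \cite{Besbes,GGKMPS,SakaueONS}. Dewasurendra
\cite{Dewasurendra} gave the horizon-free bound $O(d)$ by an inefficient rule, and Cai et al.\
\cite{Cai} gave it by an efficient variable-metric rule. Sakaue \cite{SakaueMMW} reached
$O(\sqrt d)$ with a randomized learner that has no polynomial time bound. Gupta, Guruganesh, Lin,
Mirrokni, Paes Leme and Woodruff \cite{Gupta} then proved the theorem that concerns us: a
deterministic, proper, polynomial-time learner has regret $O(\sqrt d)$.

Their algorithm, RVM, adds a rank-one term to a metric in every round. It moves the query along a
piecewise linear path and revokes a term when the path leaves a slab attached to that term. Adding a
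term increases the distance to $\wstar$ in the metric, and revoking it returns part of the increase.
The heart of their proof is to balance these two amounts over the lifetime of each term. Sakaue
\cite{SakaueSL} recast the method as follow-the-regularized-leader and extended it to online convex
optimization. There a revoked quadratic leaves its tangent behind, and a lifetime lemma is needed
again. Zhou \cite{Zhou} lowered the work to $O(d^{2})$ per round and improved the constant. The
analysis in \cite[Section~5.3]{Zhou}, the shortest earlier one we know, builds the lifetime balance
into a potential. Each term receives a correction depending on $\wstar$, and the potential is
followed along the path and across the two walls of each slab. Table~\ref{tab:proofs} compares these
results.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Method & $\Reg_T$ & Average cost per round & A removed term is handled by \\
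\midrule
Gupta et al.\ \cite[Thm.~2.1]{Gupta} & $6.375\sqrt d$ & $O(d^{2}+Td)$ & a ledger and a lifetime lemma \\
Sakaue \cite{SakaueSL} & $O(\sqrt d)$ & $O(d^{2}\log T)$ & a tangent and a lifetime lemma \\
Zhou \cite{Zhou} & $3.26\sqrt d$ & $O(d^{2})$ & a correction in the potential \\
\midrule
\textbf{This paper} & $4.25\sqrt d$ & $O(d^{2}+Td)$ & nothing: it is zero when removed \\
\bottomrule
\end{tabular}
\caption{Efficient learners with optimal regret in the cutting-plane game on the unit ball.}
\label{tab:proofs}
\end{table}

\paragraph{Reduction to a cutting-plane game.} Like \cite{Cai,Gupta}, we pass to a game introduced
in \cite{GGKMPS}.

\smallskip
\noindent\textit{Cutting planes with a strong separation oracle.} The unknown $\wstar$ lies in a
convex body $K_1\subseteq\R^{d}$, and the learner knows $R:=\max_{w\in K_1}\|w\|>0$. In round $t$
the learner announces $p_t\in\R^{d}$. The oracle then picks any unit vector $v_t$ with
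$r_t:=\ip{\wstar-p_t}{v_t}\ge0$ and reveals it. The regret is $\Reg_T:=\sum_{t\le T}r_t$.
\smallskip

Given a learner for $K_1=\Ball$, let $\hat x_t$ maximize $\ip{p_t}{\cdot}$ over $X_t$, or
$\ip{e_1}{\cdot}$ if $p_t=0$. Then $z_t:=x_t-\hat x_t$ satisfies
$\ip{p_t}{z_t}\le0\le\ip{\wstar}{z_t}$ and $\|z_t\|\le2$. A round with $z_t=0$ has no regret and is
ignored. Otherwise the reply $v_t:=z_t/\|z_t\|$ has $r_t\ge\frac12\ip{\wstar}{z_t}\ge0$. So the
replies are legal, the learner is proper, and $R_T\le2\Reg_T$.

\subsection{Our Results}\label{sec:results}

We reprove the main theorem of \cite{Gupta}. A deterministic learner that knows only $R$ has
$\Reg_T\le\frac{17}{4}R\sqrt d$ for all $T$, with the same bound on the queries and the same
worst-case and average operation counts as there (Theorem~\ref{thm:main}). The argument also
recovers their bounds for RVM itself (Proposition~\ref{prop:rvm}).

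The simplification comes from replacing each two-sided quadratic, with its slab, by a one-sided
squared hinge. This has two effects.
\begin{itemize}
\itemsep0pt
\item A hinge that vanishes at the minimizer of a convex function can be discarded without changing
      the minimizer or the minimum. There is then no penalty, refund or lifetime to account for.
      The induction does not mention $\wstar$, which enters once, at the end.
\item It does not matter how far the query overshoots the point where a hinge vanishes. Earlier
      analyses must control this overshoot, which is why they split a round into pieces
      \cite[Remark~3.2]{Gupta}. Here a round can be a single convex minimization, and plain
      gradient descent already gives polynomial time (Proposition~\ref{prop:gd}). A piecewise
      linear path serves only to meet the operation counts.
\end{itemize}
We keep one step of \cite{Gupta}, the short trace argument of their Lemma~2.7, and prove it again as
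Lemma~\ref{lem:trace}.

\paragraph{The algorithm.} Write $x_+:=\max(x,0)$, $\|x\|_H^{2}:=x^{\top}Hx$ and
$\ell_i(w):=\ip{w-p_i}{v_i}$, so that $r_i=\ell_i(\wstar)$. Round $i$ produces a number $s_i>0$ and
the affine function
\begin{equation}\label{eq:g}
  g_i(w)\;:=\;\frac{\alpha s_i}{2}-\frac{\ip{w-p_{i+1}}{v_i}}{s_i},
\end{equation}
where $\alpha>0$ is a fixed parameter. We call $(g_i)_+^{2}$ the \emph{hinge} of round $i$. For
$B\subseteq\{1,\dots,t-1\}$ put
\begin{equation}\label{eq:F}
  F_t^{B}(w)\;:=\;\|w\|^{2}-\alpha\sum_{i<t}\ell_i(w)+\sum_{i\in B}g_i(w)_+^{2},
  \qquad
  H_B\;:=\;I+\sum_{i\in B}\frac{v_iv_i^{\top}}{s_i^{2}},
\end{equation}
and let $P_B:=\{w:\ g_i(w)\ge0\text{ for all }i\in B\}$. The learner keeps a set $A_t$ of hinges.
Its \emph{model} is $F_t:=F_t^{A_t}$.

\begin{definition}[Algorithm SH$(\alpha)$]\label{def:alg}
Let $p_1=0$ and $A_1=\emptyset$. After the query $p_t$ is answered by $v_t$:
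\begin{enumerate}
\itemsep0pt
\item \emph{Push.} Let $q=\argmin_w\bigl(F_t(w)-2\alpha\ell_t(w)\bigr)$ and
      $B=\{i\in A_t:\ g_i(q)>0\}$.
\item \emph{Add a hinge.} Set $p_{t+1}=q$, $\;s_t=\|v_t\|_{H_B^{-1}}$ and $A_{t+1}=B\cup\{t\}$.
\end{enumerate}
\end{definition}

The aim is to keep the model nonnegative, because its value at $\wstar$ contains the term
$-\alpha\Reg_{t-1}$. Subtracting $\alpha\ell_t$ lowers the minimum. The learner therefore pushes
twice as hard, and adds a hinge that holds the minimizer at the new point and makes the minimum
nonnegative again. That hinge is small on the whole halfspace $\ell_t\ge0$, where $\wstar$ lies.

We call step~1 the \emph{exact push}. It can be replaced by a cheaper loop, which may return a
different pair $(q,B)$.

\begin{definition}[Pivoting push]\label{def:pivot}
Start from $q=p_t$, $B=A_t$ and $\eta=0$, and repeat the following \emph{pass}. Let
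$u=H_B^{-1}v_t$, and take the largest $\theta\in[0,\alpha-\eta]$ with $q+\theta u\in P_B$. Add
$\theta u$ to $q$ and $\theta$ to $\eta$. If $\eta=\alpha$, return $(q,B)$. Otherwise some $i\in B$
has $g_i(q)=0$; remove one such $i$ from $B$.
\end{definition}

Removing old terms, and the scale $1/s_i^{2}$ of their weights, are ideas of \cite{Gupta}, and the
pivoting push is their move with one wall per term. Similar loops are standard in incremental
training of support vector machines \cite{CP}. Viewing the query of a revocable method as a
regularized leader is due to \cite{SakaueSL}. Dropping inactive cuts goes back at least to Topkis
\cite{Topkis}.

\paragraph{Organization.} Section~\ref{sec:analysis} contains the whole proof of the main theorem.
Section~\ref{sec:further} applies the same argument to gradient descent and to RVM, and
Section~\ref{sec:conclusion} concludes.

\section{Analysis}\label{sec:analysis}

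Operations are counted in the real-RAM model, as in \cite[Theorem~2.1]{Gupta}.

\begin{theorem}[Regret of SH$(\alpha)$]\label{thm:main}
Let $\alpha=R/(2\sqrt d)$. With either push, for all $T$, all $\wstar\in K_1$ and all strong
separation oracles, SH$(\alpha)$ satisfies
\[
  \Reg_T\;\le\;\frac{17}{4}\,R\sqrt d
  \qquad\text{and}\qquad
  \|p_{T+1}-\wstar\|^{2}\;\le\;\frac{17}{8}\,R^{2}.
\]
With the pivoting push, the number of arithmetic operations is $O(td^{2}+t^{2}d)$ in round $t$, and
its average over rounds $1,\dots,T$ is $O(d^{2}+Td)$.
\end{theorem}

\begin{corollary}[Online inverse optimization]\label{cor:oilo}
Online inverse linear optimization has a deterministic proper learner with
$R_T\le\frac{17}{2}\sqrt d$ for all $T$. Apart from one linear optimization per round, it obeys the
operation counts of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Use the reduction of Section~\ref{sec:intro} with $R=1$. Forming $v_t$ takes $O(d)$ operations,
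including a square root, and ignored rounds only shorten the game.
\end{proof}

The proof of the theorem rests on the invariant
\begin{equation}\label{eq:inv}
  p_t\in P_{A_t},\qquad \nabla F_t(p_t)=0,\qquad F_t(p_t)\ge0 .
\end{equation}
We use two facts that can be read off \eqref{eq:g} and \eqref{eq:F}. First, hinge $i$ is convex and
continuously differentiable, and its value and gradient are zero wherever $g_i\le0$. Second, on the
convex set $P_B$ the function $F_t^{B}$ agrees, in value and gradient, with a quadratic whose Hessian
is $2H_B$.

\subsection{The push and its cost}

The two proofs of the next lemma are independent. The first suffices for the regret bound, and the
second suffices for the regret bound together with the operation counts.

\begin{lemma}[One push]\label{lem:push}
Suppose that \eqref{eq:inv} holds in round $t$. Let $(q,B)$ be the output of either push, and let
$\xi_t:=\ell_t(q)$. Then
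\[
  q\in P_B,\qquad \nabla F_t^{B}(q)=2\alpha v_t,\qquad
  F_t^{B}(q)\ge\xi_t^{2}/s_t^{2},\qquad \xi_t\le\alpha s_t^{2}.
\]
\end{lemma}

\begin{proof}[Proof for the exact push]
The choice of $B$ gives $q\in P_B$. The discarded hinges vanish at $q$, so $F_t^{B}(q)=F_t(q)$ and
$\nabla F_t^{B}(q)=\nabla F_t(q)=2\alpha v_t$. Put $\delta:=q-p_t$. The segment from $p_t$ to $q$
lies in $P_B$, so on $[0,1]$ the function
\[
  \varphi(\theta)\;:=\;F_t(p_t+\theta\delta)-\theta^{2}\|\delta\|_{H_B}^{2}
\]
is an affine function plus the discarded hinges, and is convex. By \eqref{eq:inv}, $\varphi(0)\ge0$
and $\varphi'(0)=0$. Hence $\varphi(1)\ge0$ and $\varphi'(1)\ge0$, which say that $F_t(q)$ and
$\alpha\xi_t$ are both at least $\|\delta\|_{H_B}^{2}$. Cauchy--Schwarz gives
$\|\delta\|_{H_B}^{2}\ge\xi_t^{2}/s_t^{2}$, and the last two claims follow.
\end{proof}

\begin{proof}[Proof for the pivoting push]
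The loop keeps $q\in P_B$, and it ends because every pass but the last shrinks $B$. For the current
$q$ and $B$ write $\xi:=\ell_t(q)$ and $\sigma:=v_t^{\top}H_B^{-1}v_t$. We claim that throughout the
loop
\begin{equation}\label{eq:loop}
  \nabla F_t^{B}(q)=2\eta v_t,\qquad 0\le\xi\le\eta\sigma,\qquad F_t^{B}(q)\ge\eta\xi .
\end{equation}
At the start this follows from \eqref{eq:inv}. A removal keeps the value and the gradient at $q$,
and it cannot decrease $\sigma$, since it decreases $H_B$. A move by $\theta u$ stays in $P_B$, so it
adds $2\theta v_t$ to the gradient, $\theta\sigma$ to $\xi$, and $2\eta\theta\sigma+\theta^{2}\sigma$
to the value. It adds $\theta\xi+\eta\theta\sigma+\theta^{2}\sigma$ to $\eta\xi$, which is no more
because $\xi\le\eta\sigma$. This proves \eqref{eq:loop}. At the end $\eta=\alpha$ and
$\sigma=s_t^{2}$, so $0\le\xi_t\le\alpha s_t^{2}$ and $F_t^{B}(q)\ge\alpha\xi_t\ge\xi_t^{2}/s_t^{2}$.
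\end{proof}

The last inequality of \eqref{eq:loop} is a counterpart, free of $\wstar$, of the chord bound in
\cite[Eq.~(15)]{Zhou}.

\begin{remark}[Cost]\label{rem:cost}
Store $H_B^{-1}$, and for each $i\in B$ store $v_i$, $s_i^{2}$ and
$c_i:=\ip{p_{i+1}}{v_i}+\alpha s_i^{2}/2$. The condition $g_i(w)\ge0$ reads $\ip{w}{v_i}\le c_i$, so
a pass finds $u$ and $\theta$ in $O(d^{2}+td)$ operations. Adding or removing an index changes
$H_B\succeq I$ by rank one, and Sherman--Morrison updates the inverse in $O(d^{2})$ operations. Round
$t$ has at most $t$ passes. No index is removed twice, so rounds $1,\dots,T$ have at most $2T$ passes
altogether. Both counts of Theorem~\ref{thm:main} follow.
\end{remark}

\subsection{The model stays nonnegative}

\begin{lemma}[Invariant]\label{lem:inv}
The invariant \eqref{eq:inv} holds for all $t$.
\end{lemma}

\begin{proof}
It holds for $F_1=\|\cdot\|^{2}$ and $p_1=0$. Assume it in round $t$. We have
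$F_{t+1}=F_t^{B}-\alpha\ell_t+(g_t)_+^{2}$ and $g_t(q)=\alpha s_t/2>0$ at $q=p_{t+1}$. So
Lemma~\ref{lem:push} gives $q\in P_{A_{t+1}}$,
\[
  \nabla F_{t+1}(q)=2\alpha v_t-\alpha v_t-\alpha v_t=0,
  \qquad
  F_{t+1}(q)\ge\frac{\xi_t^{2}}{s_t^{2}}-\alpha\xi_t+\frac{\alpha^{2}s_t^{2}}{4}
  =\Bigl(\frac{\xi_t}{s_t}-\frac{\alpha s_t}{2}\Bigr)^{2}\ge0 .\qedhere
\]
\end{proof}

\subsection{The surviving hinges}

\begin{lemma}[Surviving hinges; after {\cite[Lemma~2.7]{Gupta}}]\label{lem:trace}
$\sum_{i\in A_{T+1}}s_i^{2}\le2d$.
\end{lemma}

\begin{proof}
Start from $G=I$ and add the matrices $v_iv_i^{\top}/s_i^{2}$, $i\in A_{T+1}$, in increasing order of
$i$. A discarded index never returns, so the indices added before $i$ all belong to the set $B$
returned in round $i$. Just before $i$ is added we thus have $G\preceq H_B$, and
$x:=v_i^{\top}G^{-1}v_i\ge s_i^{2}$. By Sherman--Morrison and $\|v_i\|=1$, adding $i$ lowers
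$\tr G^{-1}$ by
\[
  \frac{\|G^{-1}v_i\|^{2}}{s_i^{2}+x}\;\ge\;\frac{x^{2}}{s_i^{2}+x}\;\ge\;\frac{x}{2}
  \;\ge\;\frac{s_i^{2}}{2}.
\]
The trace is $d$ at first and remains positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Since $r_i\ge0$ and $\xi_i\le\alpha s_i^{2}$, we have
$g_i(\wstar)=\alpha s_i/2+(\xi_i-r_i)/s_i\le\frac32\alpha s_i$. The function
$F_{T+1}(w)-\|w-p_{T+1}\|^{2}$ is convex, and by Lemma~\ref{lem:inv} it has a nonnegative minimum at
$p_{T+1}$. Evaluating it at $\wstar$ gives
\[
  \|\wstar-p_{T+1}\|^{2}\;\le\;F_{T+1}(\wstar)\;\le\;
  R^{2}-\alpha\Reg_T+\frac94\,\alpha^{2}\sum_{i\in A_{T+1}}s_i^{2}.
\]
By Lemma~\ref{lem:trace} the last term is at most $\frac92\alpha^{2}d=\frac98R^{2}$. Therefore
$\alpha\Reg_T+\|\wstar-p_{T+1}\|^{2}\le\frac{17}{8}R^{2}$. As both summands are nonnegative, this
gives both bounds. The operation counts are in Remark~\ref{rem:cost}. \qed

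\section{Further Properties}\label{sec:further}

Neither result of this section is needed for Theorem~\ref{thm:main}.

\subsection{Polynomial time without a path}

The exact push tolerates errors, so the simplest solver will do if any polynomial running time is
acceptable.

\begin{proposition}[Gradient descent suffices]\label{prop:gd}
Change Definition~\ref{def:alg} as follows. Run gradient descent on $F_t-2\alpha\ell_t$ from $p_t$
until it reaches a point $q$ where the gradient $\epsilon_t$ has norm at most $\alpha t^{-3}$. Define
$B$ as before, set $s_t=\|v_t\|_{H_B^{-1}}+1/t$, and subtract $\ip{\epsilon_t}{w-q}$ from all later
models. For $\alpha=R/(2\sqrt d)$ this learner has $\Reg_T=O(R\sqrt d)$, and round $t$ takes
$\mathrm{poly}(d,t)$ operations.
\end{proposition}

\begin{proof}
\emph{Regret.} Assume \eqref{eq:inv} in round $t$. The function $\varphi$ in the proof of
Lemma~\ref{lem:push} now gives
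\[
  F_t(q)\ge\|\delta\|_{H_B}^{2},\qquad
  2\|\delta\|_{H_B}^{2}\le\ip{2\alpha v_t+\epsilon_t}{\delta}\le2\alpha s_t\|\delta\|_{H_B}.
\]
As $|\xi_t|\le s_t\|\delta\|_{H_B}$, the two inequalities of that lemma still hold. The new affine
term vanishes at $q$ and cancels the error in the gradient, so the proof of Lemma~\ref{lem:inv} goes
through. Also $\|\delta\|\le\alpha s_t\le2\alpha\le R$, so $\|\wstar-p_{t+1}\|\le2Rt$, and the affine
terms contribute at most $\sum_t2\alpha Rt^{-2}\le4\alpha R$ at $\wstar$.

In Lemma~\ref{lem:trace}, the indices with $s_i<2/i$ contribute less than $7$ to the sum. Every other
index has $x\ge s_i^{2}/4$ and lowers the trace by at least $x^{2}/(s_i^{2}+x)\ge s_i^{2}/20$.
Section~\ref{sec:proof} then yields $\Reg_T\le R^{2}/\alpha+\frac94\alpha(20d+7)+4R=O(R\sqrt d)$.

\emph{Cost.} Since $s_i\ge1/i$, the objective is $2$-strongly convex with a $2t^{3}$-Lipschitz
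gradient, and its gradient at $p_t$ has norm $2\alpha$. Gradient descent with step size $1/(2t^{3})$
therefore stops after $O(t^{3}\log(2t))$ iterations, each costing $O(td)$. Computing $s_t$ costs
$O(td^{2}+d^{3})$, including one square root.
\end{proof}

\subsection{The original algorithm}

Put $y_i(w):=\ip{w-p_{i+1}}{v_i}=\ell_i(w)-\xi_i$. In our notation, RVM$(\alpha)$ of \cite{Gupta} is
SH$(\alpha)$ with the pivoting push and two changes. The weights in $H_B$ are $1/(8s_i^{2})$. And a
move stops, and index $i$ is removed, as soon as $|y_i(q)|=4\alpha s_i^{2}$.

\begin{proposition}[{The bounds of \cite[Theorem~2.1]{Gupta}}]\label{prop:rvm}
For $\alpha=R/(3\sqrt d)$, RVM$(\alpha)$ has $\Reg_T\le\frac{51}{8}R\sqrt d$ and
$\|p_{T+1}-\wstar\|^{2}\le\frac{17}{8}R^{2}$.
\end{proposition}

\begin{proof}
In the model, replace hinge $i$ by
$f_i:=(4\alpha s_i^{2}-y_i)_+^{2}/(8s_i^{2})-2\alpha^{2}s_i^{2}$. If $i$ is removed at
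$y_i=4\alpha s_i^{2}$, then $f_i$ is negative there with zero gradient, and we delete it. If $i$ is
removed at $y_i=-4\alpha s_i^{2}$, then $f_i$ has value $6\alpha^{2}s_i^{2}$ and gradient
$-2\alpha v_i$. In that case we replace it by $-2\alpha\ell_i$, which has the same gradient and the
value $8\alpha^{2}s_i^{2}-2\alpha\xi_i\ge6\alpha^{2}s_i^{2}$. So a removal keeps the gradient at $q$
and does not lower the value, and \eqref{eq:loop} persists. At $p_{t+1}$ the new term $f_t$ has value
$0$ and gradient $-\alpha v_t$. Hence \eqref{eq:loop} at $\eta=\alpha$ gives
$\nabla F_{t+1}(p_{t+1})=0$ and $F_{t+1}(p_{t+1})\ge0$.

At $\wstar$ we have $-2\alpha\ell_i\le0$, and $y_i\ge-\alpha s_i^{2}$ gives
$f_i\le\frac98\alpha^{2}s_i^{2}$. In Lemma~\ref{lem:trace} each drop is now at least
$x^{2}/(8s_i^{2}+x)\ge s_i^{2}/9$. Section~\ref{sec:proof} thus gives
$\alpha\Reg_T+\|p_{T+1}-\wstar\|^{2}\le R^{2}+\frac{81}{8}\alpha^{2}d=\frac{17}{8}R^{2}$.
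\end{proof}

\section{Conclusion and AI Disclosure}\label{sec:conclusion}

The optimal regret for online inverse linear optimization follows from two facts: a convex model
stays nonnegative, and the hinges remaining in it have total size $O(\alpha^{2}d)$ at the hidden
point. The contribution is the proof. The constant and the running time of \cite{Zhou} are better
than ours, and we have not revisited the bit-complexity theorem in the appendix of \cite{Gupta}. It
would be interesting to find an equally short proof for a learner with $O(d^{2})$ work in every
round.

The proofs and the text of this paper were produced by an AI model. They have not been formally
verified.

\end{document}
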